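\documentclass[a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bL}{\overline{\Lambda}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Uniform-in-time concentration with stochastic rate of information]{Uniform-in-time concentration for CBO methods\\ with stochastic rate of information}
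\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-Based Optimization, stochastic information rate, long-time behaviour, sharp noise threshold}
\subjclass[2020]{60H10, 60K35, 93A16, 90C56, 35Q84}

\begin{document}

\begin{abstract}
Almi, Baldi, Morandotti, and Solombrino proved that Consensus-Based Optimization with a stochastic rate of information concentrates near the minimizer at one prescribed time. We show that, for the Gibbs consensus point with a fixed large parameter~$n$, the concentration lasts forever. If the objective is comparable to $|x|^\nu$, the $p$-th moment is at most $C(e^{-\kappa t}+(\log n/n)^{p/\nu})$ for all $t\ge0$. The result holds in every dimension $d\ge1$, under the sharp condition $\varsigma^2(d+p-2)<2$ on the noise strength, and without initial information or initial mass near the minimizer. For abstract consensus points we obtain exponential decay on bounded time intervals, and show that no uniform-in-time statement can hold.
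\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) looks for the minimizer of a function $\cE\colon\R^d\to\R$ by letting a population of agents drift towards a weighted average of their positions, while a noise proportional to the distance from that average explores the landscape. The method was introduced in~\cite{PTTM}, and its mean-field analysis was developed in~\cite{CCTT,FKR}. If $\mu$ is the distribution of the agents, the consensus point is
\begin{equation}\label{e:gibbs}
f_n(\mu)=\frac{\int x\,e^{-n\cE(x)}\,\de\mu(x)}{\int e^{-n\cE(x)}\,\de\mu(x)},\qquad n\in\mathbb N .
\end{equation}
Throughout the paper the minimizer is $x=0$, and $\cE(0)=0$.

In the model of Almi, Baldi, Morandotti, and Solombrino~\cite{ABMS}, each agent also carries a rate of information $\Lambda_t\in[0,1]$. Informed agents follow the consensus point, and uninformed ones follow the mean position:
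\begin{equation}\label{e:system}
\begin{dcases}
\de X_t=v_t\,\de t+\varsigma|v_t|\,\de B_t,\qquad v_t=\Lambda_tf_n(\rho_t)+(1-\Lambda_t)\,\E X_t-X_t,\\
\de\Lambda_t=\cT_{\Sigma_t}(X_t,\Lambda_t)\,\de t,\qquad \Sigma_t=\Law(X_t,\Lambda_t),\quad\rho_t=\Law(X_t).
\end{dcases}
\end{equation}
Here $\varsigma>0$, and $\Lambda\equiv1$ corresponds to classical CBO. The maps $f_n$ may be~\eqref{e:gibbs} or any sequence with the properties $(f1)$--$(f3)$ recalled below. Write $X^n$ for the solution. The main result of that paper, \cite[Theorem~4.5]{ABMS}, assumes
\[
\varsigma^2d<2,\qquad \E\Lambda_0>0,\qquad 0\in\supp\rho_0,\qquad X_0\in L^4,
\]
and provides, for every $\eps>0$, a time $T_\eps$ such that $\E|X^n_{T_\eps}|^2\le\eps$ for all large~$n$. It gives no rate, and does not describe what happens after~$T_\eps$.

The restriction to finite times is already present in the global convergence theorem of Fornasier, Klock, and Riedl~\cite{FKR} for classical CBO. Fornasier and Sun~\cite{FS} removed the condition $0\in\supp\rho_0$ from that theorem for smooth initial densities and $d>1$, still on a finite horizon. Convergence on an infinite horizon is known for well-prepared data~\cite{CCTT}, and for modified dynamics in which the noise does not vanish or the consensus point is rescaled~\cite{BDP,FHKM,HKS}. In particular, Bianchi, Dragomir, and Priser~\cite{BDP} obtain a mean-square error $O(1/n)$ for a clipped scheme with additive noise, Gaussian data, and a locally strongly convex objective. The uniform-in-time propagation of chaos of~\cite{GHKV} requires small noise and does not locate the limit point. For the unmodified dynamics, the infinite horizon is described as open in~\cite[Section~1]{BDP} and~\cite[Section~1.1]{FHKM}.

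The contributions of this paper are the following.
\begin{itemize}
\item[$(i)$] Our main result, Theorem~\ref{t:main}, concerns~\eqref{e:system} with the consensus point~\eqref{e:gibbs}. It shows that the concentration persists for all $t\ge T_\eps$. If $\cE$ is comparable to $|x|^\nu$, then
\begin{equation}\label{e:rate}
\E|X^n_t|^p\le C\Big(e^{-\kappa t}+\Big(\frac{\log n}{n}\Big)^{p/\nu}\Big)\qquad\text{for all $t\ge0$ and $n\ge n_0$,}
\end{equation}
with $C$, $\kappa$ independent of $t$ and~$n$. No convexity is assumed, and $\Lambda_0$ is arbitrary. For $d\ge2$ the initial law only has to differ from a Dirac mass. For $d=1$ it has to charge both sides of the minimizer.
\item[$(ii)$] The only condition on the noise is $\varsigma^2(d+p-2)<2$, and it is sharp for every $p>0$. Thus we reach the whole range $\varsigma^2(d-2)<2$ in which concentration in probability can be expected, including regimes where the variance or even the first moment diverges. If $\varsigma^2(d-1)\ge2$, we need a uniform version of the positivity assumption of~\cite{ABMS} on~$\cT$. We show that it cannot be dropped when $\varsigma^2(d-1)>2$.
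\item[$(iii)$] For abstract maps $f_n$, Theorem~\ref{t:abstract} extends~\cite[Theorem~4.5]{ABMS} to the same range of noise, gives an exponential rate, and removes the condition on $\Lambda_0$ and, for non-Dirac data with $d\ge2$, the one on the support. An example shows that $(f1)$--$(f3)$ do not imply uniformity in time.
\end{itemize}

The difficulty in $(i)$ is that the mass near the minimizer may tend to zero, after which the Laplace principle no longer controls the consensus point. Moreover, the noise can degenerate anywhere on the segment joining the mean to the consensus point. We use three tools. The first moves mass around this segment (Section~\ref{s:transport}). The second is a Lyapunov functional for the edge of the population, valid for every adapted process~$\Lambda$ (Section~\ref{s:edge}). It shows that a population which sends almost no mass towards the minimizer is either almost at rest or, in dimension one, retreating towards the minimizer. The third is a time-integrated comparison of the forces acting on a population almost at rest (Lemma~\ref{l:slow}). Together they give a trapping result, which we iterate on dyadic scales.

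Some ingredients are borrowed. Bump functions that preserve mass in a fixed ball, and the quantitative Laplace principle, come from~\cite{FKR}; see also~\cite[Lemma~4.3]{ABMS}. Moving such a barrier is a classical device in parabolic maximum principles~\cite{Nirenberg}. The spreading of the CBO solution for $d>1$ was shown in~\cite{FS}. The moment exponent of the linear equation appears in~\cite{FRRS}, and the decay of centered moments is central to~\cite{GHKV}.

\medskip
\noindent{\bf Outlook.} The following points are not settled here.
\begin{itemize}
\item We do not know whether the logarithm in~\eqref{e:rate} is necessary. The remaining factor $n^{-1/\nu}$ is the width of the Gibbs weight.
\item For $d=1$, we do not treat initial laws supported on one side of the minimizer and away from it.
\item All results concern the mean-field system. We give no uniform-in-time particle approximation.
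\end{itemize}

\section{Preliminaries}

\subsection{Notation and assumptions}
We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for open balls, $B_r=B_r(0)$, and $\E[Z;A]=\E[Z\mathbf 1_A]$. The space $\cP_1$ of probability measures with finite first moment carries the Wasserstein distance $W_1$, and $M_p(\mu)=(\int|x|^p\,\de\mu)^{1/p}$. Differential inequalities refer to absolutely continuous functions and hold for almost every time. For $p>0$ we set
\[
\gamma_p\coloneqq p\Big(1-\frac{\varsigma^2}{2}(d+p-2)\Big).
\]
We fix $p>0$ with $\gamma_p>0$, and an initial datum $(X_0,\Lambda_0)$, independent of~$n$, with $X_0\in L^{\max\{2,p\}}$ and $\Lambda_0\in[0,1]$.

The following hypotheses are those of~\cite{ABMS}.
\begin{itemize}
\item[$(T1)$] The map $(\Psi,x,\lambda)\mapsto\cT_\Psi(x,\lambda)$ is $L_\cT$-Lipschitz on $\cP_1(\R^d\times[0,1])\times\R^d\times[0,1]$.
\item[$(T2)$] For some $\theta_0>0$, the quantity $\lambda+\theta_0\cT_\Psi(x,\lambda)$ always lies in $[0,1]$.
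\item[$(T3)$] $\cT_\Psi(x,0)>0$ for all $\Psi$ and $x$.
\item[$(f1)$] Each $f_n\colon\cP_1(\R^d)\to\R^d$ is Lipschitz on each set $\{M_1\le R\}$.
\item[$(f2)$] $|f_n(\mu)|\le M(1+M_1(\mu))$, with $M$ independent of~$n$.
\item[$(f3)$] For all $R>0$ and $\ell\colon(0,\infty)\to(0,1)$, we have $f_n\to0$ uniformly on the set of measures $\mu$ with $M_2(\mu)\le R$ and $\mu(B_r)\ge\ell(r)$ for all $r>0$.
\end{itemize}
We add one condition, which is void in the range $\varsigma^2d<2$ of~\cite{ABMS}.
\begin{itemize}
\item[$(T4)$] If $\varsigma^2(d-1)\ge2$, then for each $R>0$ there is $c_R>0$ such that $\cT_\Psi(x,0)\ge c_R$ whenever $|x|\le R$ and $\int|z|^p\,\de\Psi(z,\lambda)\le R$.
\end{itemize}
For instance, $(T4)$ follows from $(T1)$ and $(T3)$ if $\cT_\Psi(x,0)$ does not depend on~$\Psi$.

\subsection{A well-posedness result}
By~\cite[Theorem~3.3]{ABMS}, under $(T1)$, $(T2)$, $(f1)$, $(f2)$, system~\eqref{e:system} has a global strong solution, unique among those with locally bounded first moment, and $t\mapsto\Sigma_t$ is continuous in~$W_2$. It\^o's formula and $(f2)$ give
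\begin{equation}\label{e:crude}
\E|X^n_t|^2+|f_n(\rho^n_t)|^2\le Ce^{Ct}\qquad\text{for all $t\ge0$ and $n\in\mathbb N$.}
\end{equation}

\section{Estimates for an auxiliary system}\label{s:aux}

In this section $t\mapsto f_t\in\R^d$ is any continuous curve, $\Lambda$ is any progressively measurable process with values in $[0,1]$, and $X$ is a square-integrable solution of
\begin{equation}\label{e:aux}
\de X_t=v_t\,\de t+\varsigma|v_t|\,\de B_t,\qquad v_t=\Lambda_tf_t+(1-\Lambda_t)m_t-X_t,\qquad m_t=\E X_t .
\end{equation}
We set $\rho_t=\Law(X_t)$, $\bL_t=\E\Lambda_t$, $D_t=f_t-m_t$, and $Y_t=X_t-m_t$. Then
\begin{equation}\label{e:Y}
m'=\bL D,\qquad \de Y=\big(-Y+(\Lambda-\bL)D\big)\de t+\varsigma|Y-\Lambda D|\,\de B .
\end{equation}
If $|f|\le r$ on $[s,t]$, it follows that
\begin{equation}\label{e:mean}
(|m_t|-r)_+\le(|m_s|-r)_+\exp\Big(-\int_s^t\bL\Big).
\end{equation}
The point $X_t+v_t$ lies on the deterministic segment $S_t=[m_t,f_t]$. We call the system \emph{confined} on an interval if $|m|,|f|\le1$ there. Since~\eqref{e:aux} is invariant under dilations, any other bound can be reduced to this one. The constants in this section depend only on $d$, $\varsigma$, and the parameters named in the statements.

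\subsection{Moments}

\begin{lemma}\label{l:moments}
Let $q>0$ with $\gamma_q>0$. If $|m|,|f|\le r$ on $[s,t]$, then
\[
\E|X_t|^q\le Ce^{-\gamma_q(t-s)/2}\,\E|X_s|^q+Cr^q ,
\]
where $C$ does not depend on $r,s,t$. If $|D|\le r$ on $[s,t]$, the same inequality holds for~$Y$.
\end{lemma}

\begin{proof}
We may take $r=1$. Both processes solve $\de Z=(b_1-Z)\de t+\varsigma|b_2-Z|\de B$ with $|b_i|\le1$. Applied to $\varphi(z)=(1+|z|^2)^{q/2}$, the generator gives $-\gamma_q\varphi+O(\varphi/(1+|z|))\le-\gamma_q\varphi/2+C$. We conclude by It\^o's formula, localization, and Fatou's lemma.
\end{proof}

\subsection{Transport of mass}\label{s:transport}

\begin{lemma}\label{l:transport}
Let the system be confined on $[s,t]$, and let $r\in(0,1]$, $L\ge1$. Let $z\colon[s,t]\to\overline B_L$ be $L$-Lipschitz, with $\dist(z,S)\ge2r$ at almost every time at which $z'\ne0$. Then, with $C=C(d,\varsigma,r,L)$,
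\[
\rho_t(B_r(z_t))\ge\tfrac14e^{-C(t-s)}\rho_s(B_{r/2}(z_s)).
\]
\end{lemma}

\begin{proof}
Let $h=(1-|x-z|^2/r^2)_+$ and $\varphi=h^4$. Where $h>0$ we have $|v|\le L+2$, $|\nabla h|^2=4(1-h)/r^2$, and $\Delta h=-2d/r^2$. By Young's inequality,
\begin{align*}
v\cdot\nabla\varphi+\tfrac{\varsigma^2}{2}|v|^2\Delta\varphi
&=4h^3v\cdot\nabla h+6\varsigma^2|v|^2h^2|\nabla h|^2-4d\varsigma^2r^{-2}|v|^2h^3\\
&\ge-C\varphi+\varsigma^2r^{-2}|v|^2h^2\big(12-(12+4d)h\big)\ge-C\varphi+6\varsigma^2r^{-2}|v|^2h^2 .
\end{align*}
If $z'=0$, then $\partial_t\varphi=0$. Otherwise $|v|\ge r$ on $\{h>0\}$, and $\partial_t\varphi\ge-Ch^3\ge-6\varsigma^2h^2-C'\varphi$. Hence $(\E\varphi)'\ge-C\,\E\varphi$. Finally, $\varphi\le1$, and $\varphi\ge1/4$ on $B_{r/2}(z)$.
\end{proof}

A ball at rest is always admissible. A ball can also travel along a path if it moves only at those times when the path is away from~$S$.

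\begin{corollary}\label{c:feed}
Let the system be confined on the time intervals below. Let $\theta\in(0,1)$, $L\ge4$, and $\tau,\lambda_0>0$.
\begin{itemize}
\item[$(a)$] If $d\ge2$, then $\rho_{t+1}(B_\theta)\ge c\,\rho_t(\{2\le|x|\le L\})$.
\item[$(b)$] If $d=1$ and $\min\{m,f\}\ge-\theta/4$ on a subset of $[s,t]$ of measure at least $\tau$, then $\rho_t(B_\theta)\ge c\,e^{-C(t-s)}\rho_s([-L,0])$.
\item[$(c)$] If $d=1$ and $\bL\ge\lambda_0$, then $\rho_{t+T}(B_\theta)\ge c\min\{\rho_t([-L,0]),\rho_t([0,L])\}$ for some $T=T(\theta,\lambda_0)$.
\end{itemize}
\end{corollary}

\begin{proof}
In each case we cover the starting set by finitely many balls of radius $r/2$ centered in it, and apply Lemma~\ref{l:transport} to each of them.

$(a)$ Take unit vectors $u_1,u_2,u_3$ with zero sum, and let $I_i=\{su_i:\theta/2\le s\le2\}$. No segment meets all three sets $I_i$. By compactness there is $r\le\theta/2$ such that every segment in $\overline B_1$ has distance at least $2r$ from one of them. So some $I_i$ has distance at least $2r$ from $S$ on a subset of $[t+\frac12,t+1]$ of measure at least $1/6$. Move the center inside the annulus to $2u_i$ during $[t,t+\frac12]$. Then move it along $I_i$ to $\theta u_i/2$, using only the times in that subset.

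$(b)$ Take $r=\theta/8$. Move the centers in $[-L,-\theta/2]$ to $-\theta/2$ during the given times, and keep the others at rest.

$(c)$ Let $g$ be the measure of the set of times in $[t,t+T]$ at which $\min\{m,f\}\ge-\theta/4$ or $\max\{m,f\}\le\theta/4$. At all other times $m$ and $f$ have opposite signs and $|m|'\le-\lambda_0\theta/2$. Since always $|m'|\le2$, we get $-1\le2g-\lambda_0\theta(T-g)/2$. Thus $g\ge2$ for large $T$, and $(b)$ or its mirror image applies with $\tau=1$.
\end{proof}

\subsection{The tails and the edge of the population}\label{s:edge}
Fix once and for all $q\in(0,2)$ with $\gamma_q>0$, choosing $q>1$ if $\varsigma^2(d-1)<2$. In the opposite case we necessarily have $q<1$, $d\ge2$, and $\varsigma^2d>2$.

Given $L\ge4$, let $\zeta\colon\R^d\to[0,1]$ be a smooth cut-off. If $d\ge2$, we take $\zeta=1$ on $B_L$ and $\zeta=0$ outside $B_{2L}$. If $d=1$, we take $\zeta=1$ on $[-L,\infty)$ and $\zeta=0$ on $(-\infty,-2L]$. Inside expectations, $\zeta$ stands for $\zeta(Y_t)$. Set
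\[
\alpha_t=\begin{cases}\PP(L\le|Y_t|\le2L)&\text{if }d\ge2,\\ \PP(-2L\le Y_t\le-L)&\text{if }d=1,\end{cases}
\qquad U_t=\E\big[|Y_t|^q(1-\zeta)\big]+\big|\E[Y_t\zeta]\big| .
\]
Note that $\E[1-\zeta]\le U$. In It\^o's formula for a confined system, the terms containing derivatives of $\zeta$ contribute $O(\alpha_t)$.

\begin{lemma}\label{l:tail}
If $L$ is large enough and the system is confined, then $U'\le-cU+C\alpha$.
\end{lemma}

\begin{proof}
Let $U_1=\E[|Y|^q(1-\zeta)]$. For $|y|\ge L$, the generator of $Y$ applied to $|y|^q$ is at most $-\gamma_q|y|^q/2$. Hence $U_1'\le-\gamma_qU_1/2+C\alpha$. Moreover,
\[
(\E[Y\zeta])'=-\E[Y\zeta]-\E[(\Lambda-\bL)(1-\zeta)]\,D+O(\alpha).
\]
The middle term has norm at most $2L^{-q}U_1\le\gamma_qU_1/4$. It remains to add the two estimates.
\end{proof}

In the next statement, $m\cdot u+\beta F$ plays the role of the edge of the population in the direction~$u$. Up to a small error, it advances at a speed proportional to~$F$, unless some mass has already reached the cut-off.

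\begin{proposition}\label{p:edge}
Let $\lambda_0>0$ and $L\ge4$. There are $K,C_0\ge1$ and, for each sufficiently small $\beta>0$, positive constants $k,c,C,\eta_0$ with the following property. Let $u$ be a unit vector, with $u=-1$ if $d=1$, and let $0<\eta\le\eta_0$. Suppose that on an interval $I$ with left endpoint $t_0$ the system is confined, $\bL\ge\lambda_0$, and $\alpha+U\le\eta^{k+1}$. Then there is an absolutely continuous $F\colon I\to[0,C_0]$ such that
\begin{equation}\label{e:edge}
F_t^2\ge\int_{t_0}^te^{-2K(t-s)}(D_s\cdot u)^2\,\de s,\qquad F'\ge-C_0F,\qquad (m\cdot u+\beta F)'\ge cF-C\eta .
\end{equation}
\end{proposition}

\begin{proof}
Put $\xi=Y\cdot u$ and $b=D\cdot u$, so that $|v|\ge|\xi-\Lambda b|$. For $K\ge1$ and $k\ge3$ to be chosen, define
\[
\sigma_t^2=\eta^2+\int_{t_0}^te^{-2K(t-s)}b_s^2\,\de s,\qquad A^k=\eta^k+\E[\xi_+^k\zeta],\qquad F=A+\sigma .
\]
Then $F\le2L+3$ and
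\[
\sigma'/\sigma=-K(1-\eta^2/\sigma^2)+b^2/(2\sigma^2).
\]

\emph{Step 1: $A$ controls $\sigma$.} Let $z=\xi/\sigma$, $\tilde b=b/\sigma$, $g(z)=\sqrt{1+z^2}-1$, and $P=\E[g(z)\zeta]$. We use the elementary inequalities
\[
g\le zg'\le2g,\qquad (g')^2\le2g,\qquad z^2g''\le2g,\qquad g''\ge1-3g .
\]
It\^o's formula gives
\[
P'\ge\big(K(1-\eta^2/\sigma^2)-2-\tilde b^2\big)P-|\tilde b|\sqrt{2P}+\tfrac{\varsigma^2}{2}\E\big[g''(z)(z-\Lambda\tilde b)^2\zeta\big]-C\alpha/\sigma .
\]
Since $(z-\Lambda\tilde b)^2\ge\Lambda^2\tilde b^2/2-z^2$, the last expectation is at least $\frac12\tilde b^2(\lambda_0^2-U-3P)-2P$. For small $\eta_0$ we have $U\le\lambda_0^2/4$ and $C\alpha\le\eta$. By Young's inequality, $\Pi=P+\eta/\sigma$ therefore satisfies
\[
\Pi'\ge\big(K(1-\eta^2/\sigma^2)-C_1\big)\Pi+\tilde b^2\big(\varsigma^2\lambda_0^2/8-C_1\Pi\big),
\]
where $C_1\ge1$ depends only on $\varsigma$ and $\lambda_0$. Take $K=2C_1$ and $c_1=\min\{1/2,\varsigma^2\lambda_0^2/(8C_1)\}$. Then $\Pi'\ge0$ whenever $\Pi\le c_1$. As $\Pi_{t_0}\ge1$, we get $\Pi\ge c_1$ on~$I$.

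Consequently $\E[|\xi|\zeta]\ge\sigma P\ge c_1\sigma-\eta$. Since $|\E[\xi\zeta]|\le U\le\eta$, this yields $2\E[\xi_+\zeta]\ge c_1\sigma-2\eta$. Also $A\ge\max\{\eta,\E[\xi_+\zeta]\}$, and so
\begin{equation}\label{e:sigmaA}
c_1\sigma\le4A .
\end{equation}

\emph{Step 2: growth of $F$.} If $\eta_0$ is small in terms of $k$, the cut-off error in $(A^k)'$ is at most $kA^k$. By It\^o's formula and H\"older's inequality,
\[
A'\ge-2A-|b|+\Xi,\qquad \Xi=\tfrac{\varsigma^2}{2}(k-1)A^{1-k}\,\E\big[\xi_+^{k-2}(\xi-\Lambda b)^2\zeta\big]\ge0 .
\]
Using $|b|\le\sigma+b^2/(4\sigma)$ and~\eqref{e:sigmaA}, we find
\begin{equation}\label{e:Fprime}
F'\ge-C_2A+\frac{b^2}{4\sigma}+\Xi ,
\end{equation}
with $C_2$ independent of~$k$. This proves the second inequality in~\eqref{e:edge}. The first holds by definition.

Let $\beta\le\lambda_0/(8C_2)$, and recall that $(m\cdot u)'=\bL b$. If $b>A/4$, then~\eqref{e:Fprime} gives $(m\cdot u+\beta F)'\ge\lambda_0A/8$. If $b\le A/4$, we use $\bL b+\beta b^2/(4\sigma)\ge-\sigma/\beta$ to get
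\[
(m\cdot u+\beta F)'\ge-\Big(\frac{4}{c_1\beta}+\beta C_2\Big)A+\beta\,\Xi .
\]
If $A\le2\eta$, the right-hand side is at least $A-C\eta$. If $A>2\eta$, then $\E[\xi^k\zeta;\xi\ge A/2]\ge A^k/2$, and $\xi-\Lambda b\ge\xi/2$ on this event. Thus $\Xi\ge\varsigma^2(k-1)A/16$, and the right-hand side is at least $A$ once $k$ is large. In view of~\eqref{e:sigmaA}, the proof is complete.
\end{proof}

\section{Long-time behaviour for abstract consensus points}

We return to~\eqref{e:system} and assume $(T1)$--$(T4)$ and $(f1)$--$(f3)$. Each solution solves~\eqref{e:aux} with $f_t=f_n(\rho^n_t)$. We often omit the index~$n$. The first lemma refines a computation from the proof of~\cite[Theorem~4.2]{ABMS}.

\begin{lemma}\label{l:info}
For every $R>0$ there is $\lambda_0\in(0,1]$, independent of $n$ and $t$, such that $|m|,|f|\le R$ on $[0,t]$ implies $\bL\ge\lambda_0$ on $[1,t]$.
\end{lemma}

\begin{proof}
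Lemma~\ref{l:moments} bounds the moments of order $p$ and $q$ on $[0,t]$. In particular, a fixed ball carries half of the mass. If $q>1$, the laws $\Sigma_s$ stay in a fixed compact subset of $\cP_1$. Then $(T1)$ and $(T3)$ bound $\cT_{\Sigma_s}(\cdot,0)$ from below on that ball. If $q<1$, the same bound follows from $(T4)$. Hence $\E\,\cT_{\Sigma_s}(X_s,0)\ge c>0$, and $\bL'\ge c-L_\cT\bL$. We integrate from $\bL_0\ge0$.
\end{proof}

\begin{lemma}\label{l:start}
Let $d\ge2$ and suppose that $\rho_0$ is not a Dirac mass. If $|m|,|f|\le R$ on $[0,1]$ for all $n$, then there is $L\ge4$ such that $\inf_n\rho^n_1(\{2R\le|x|\le LR\})>0$.
\end{lemma}

\begin{proof}
Rescale to $R=1$. There are a unit vector $u$, a radius $r\in(0,1)$, and points $z_\pm\in\supp\rho_0$ with $\pm(z_\pm-m_0)\cdot u\ge3r$. On $[0,r/2]$ we have $|m-m_0|\le r$. For one choice of sign, $\pm D\cdot u\le0$ on a subset of $[0,r/2]$ of measure at least $r/4$. At these times $S$ has distance at least $2r$ from the half-line $\{z_\pm\pm su:s\ge0\}$. We apply Lemma~\ref{l:transport}, moving the center by $|z_\pm|+3$ along this half-line and then keeping it at rest.
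\end{proof}

Suppose that
\begin{equation}\label{e:H0}
0\in\supp\rho_0,\qquad\text{or}\qquad d\ge2\text{ and $\rho_0$ is not a Dirac mass.}
\end{equation}
By~\eqref{e:crude}, on every bounded time interval the system is confined after a dilation independent of~$n$. In the first case of~\eqref{e:H0} we use Lemma~\ref{l:transport} with a ball at rest. In the second we first use Lemma~\ref{l:start} and Corollary~\ref{c:feed}$(a)$. In both cases,
\begin{equation}\label{e:mass}
\inf_{n}\ \inf_{t\in[2,T]}\rho^n_t(B_r)>0\qquad\text{for all $T\ge2$ and $r>0$.}
\end{equation}

\begin{theorem}\label{t:abstract}
Assume $(T1)$--$(T4)$, $(f1)$--$(f3)$, $\varsigma^2(d+p-2)<2$, and~\eqref{e:H0}. There are $C,\kappa>0$ such that for every $T>0$ there is $n_T$ with
\[
\E|X^n_t|^p\le Ce^{-\kappa t}\qquad\text{for all $t\in[0,T]$ and $n\ge n_T$.}
\]
\end{theorem}

\begin{proof}
Let $T\ge2$. By~\eqref{e:crude}, \eqref{e:mass}, and $(f3)$, we have $|f|\le e^{-T}$ on $[2,T]$ for $n\ge n_T$. By~\eqref{e:crude} on $[0,2]$ and by~\eqref{e:mean}, the curves $m$ and $f$ are then bounded on $[0,T]$ independently of~$T$. Lemma~\ref{l:info} and~\eqref{e:mean} give $|m_t|+|f_t|\le Ce^{-\lambda_0t}$ on $[0,T]$. We apply Lemma~\ref{l:moments} on $[0,t/2]$ and on $[t/2,t]$.
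\end{proof}

The next three remarks show that the theorem is optimal in several respects.

\begin{remark}[The noise threshold]\label{r:noise}
Take $\cT=1-\lambda$, $\Lambda_0=1$, $f_n=0$, and $X_0$ a centered Gaussian. Then $\log|X_t|$ is a Brownian motion with variance $\varsigma^2$ and drift $\varsigma^2(d-2)/2-1$. Thus $\E|X_t|^p=e^{-\gamma_pt}\E|X_0|^p$, which does not decay if $\varsigma^2(d+p-2)\ge2$. If $\varsigma^2(d-2)\ge2$, then $X_t$ does not even tend to $0$ in probability. By symmetry, the same process solves~\eqref{e:system} with~\eqref{e:gibbs} for every even $\cE$ and every~$n$.
\end{remark}

\begin{remark}[The role of $(T4)$]
Let $\varsigma^2(d-1)>2$, $f_n=0$, and $\cT_\Psi(x,\lambda)=(1+\int|z|\,\de\Psi)^{-1}-\lambda$. Then $(T1)$--$(T3)$ hold. Let $X_0$ be Gaussian with a fixed mean $m_0\ne0$. For $\varphi(x)=\sqrt{1+|x|^2}$ we have $(\E\varphi(X))'\ge|\gamma_1|\E\varphi(X)-C$. So $\E|X_t|$ grows exponentially if the initial variance is large. Hence $\bL$ is integrable, and $m_t\to m_\infty\ne0$. Let $\psi\in C_c^\infty$ equal $x\cdot m_\infty$ near $0$. If $X_t\to0$ in probability, then $(\E\psi(X_t))'\to|m_\infty|^2$, which is impossible for a bounded~$\psi$.
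\end{remark}

\begin{remark}[No uniformity in time under $(f1)$--$(f3)$]\label{r:escape}
Let $\varsigma^2d<2$, $\Lambda\equiv1$, and $X_0$ a centered Gaussian. Let $u$ be a unit vector, and let $\chi\colon[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $m(\mu)=\int x\,\de\mu$, set
\[
f_n(\mu)=\chi\Big(n\int|x-m(\mu)|\,\de\mu\Big)\,m(\mu)+n^{-3}u .
\]
Conditions $(f1)$ and $(f2)$ are clear. Condition $(f3)$ holds because $\chi\neq0$ forces $\mu(B_r)(|m(\mu)|-r)\le2/n$. From $m'=-(1-\chi)m+n^{-3}u$ we get $|D|\le2n^{-2}$ on $[0,n]$. By Lemma~\ref{l:moments}, $\E|Y_n|^2\le Cn^{-4}$. Afterwards, as long as $\E|Y|\le1/n$, we have $D=n^{-3}u$ and hence $\E|Y|^2\le C'n^{-4}$. For large $n$ this continues forever, and $|m_t|\to\infty$.
\end{remark}

\section{Application to Consensus-Based Optimization}

From now on $f_n$ is given by~\eqref{e:gibbs}. We assume that $\cE$ is locally Lipschitz, $\cE(0)=0$, and, for some positive constants,
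\begin{equation}\label{e:E}
|\nabla\cE(x)|\le c_1(1+|x|^{\nu'})\ \text{ a.e.},\qquad c_2|x|^\nu\le\cE(x)\le c_3(1+|x|^\nu).
\end{equation}
These are the growth conditions of~\cite[Proposition~5.1$(i)$]{ABMS}. We use the Laplace principle in the following form.

\begin{lemma}\label{l:laplace}
There is $C_\nu\ge1$ such that, if $V(x)\ge N|x|^\nu$ with $N>0$, then for every probability measure $\mu$ and every $r>0$,
\[
\bigg|\frac{\int xe^{-V}\de\mu}{\int e^{-V}\de\mu}\bigg|\le C_\nu\bigg(\frac{1+\sup_{B_r}V-\log\mu(B_r)}{N}\bigg)^{1/\nu}.
\]
\end{lemma}

\begin{proof}
Let $h=-\log\int e^{-V}\de\mu$, so that $0\le h\le\sup_{B_r}V-\log\mu(B_r)$. The probability measure $e^{h-V}\mu$ gives mass at most $e^{-s}$ to $\{V>h+s\}$. Its first moment is therefore at most $N^{-1/\nu}\int_0^\infty(h+s)^{1/\nu}e^{-s}\,\de s$.
\end{proof}

The lemma gives $(f3)$ and, with $r=1+2M_1(\mu)$, also $(f2)$. Condition $(f1)$ holds because $e^{-n\cE}$ and $xe^{-n\cE}$ are bounded and Lipschitz, and the denominator in~\eqref{e:gibbs} is bounded below on $\{M_1\le R\}$.

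We consider the following condition on the initial law:
\begin{equation}\label{e:H}
d\ge2\text{ and $\rho_0$ is not a Dirac mass,}\quad\text{or}\quad d=1\text{ and $\rho_0$ charges both $(-\infty,0)$ and $(0,\infty)$.}
\end{equation}

\begin{theorem}\label{t:main}
Assume $(T1)$--$(T4)$, \eqref{e:E}, and $\varsigma^2(d+p-2)<2$.
\begin{itemize}
\item[$(i)$] If $0\in\supp\rho_0$ or~\eqref{e:H} holds, then for every $\eps>0$ there are $T_\eps$ and $n_\eps$ such that
\[
\E|X^n_t|^p+|f_n(\rho^n_t)|^p\le\eps\qquad\text{for all $t\ge T_\eps$ and $n\ge n_\eps$.}
\]
\item[$(ii)$] If~\eqref{e:H} holds and $\cE(x)=O(|x|^\nu)$ as $x\to0$, then there are $C,\kappa,n_0>0$ such that
\[
\E|X^n_t|^p+|f_n(\rho^n_t)|^p\le C\Big(e^{-\kappa t}+\Big(\frac{\log n}{n}\Big)^{p/\nu}\Big)\qquad\text{for all $t\ge0$ and $n\ge n_0$.}
\]
\end{itemize}
\end{theorem}

By Remark~\ref{r:noise}, the condition on $\varsigma$ cannot be weakened. The proof rests on the following result for the auxiliary system.

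\subsection{A trapping result}

\begin{proposition}\label{p:trap}
Let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0^+)=0$, and let $\eps\in(0,1)$. There is $\theta=\theta(\nu,\omega,\eps)>0$ such that for every $\lambda_0>0$ there are $a,N_0>0$ with the following property. Let $N\ge N_0$, and let $V$ be locally Lipschitz with
\[
N|x|^\nu\le V(x)\le N\omega(|x|),\qquad|\nabla V(x)|\le e^{aN}(1+|x|^{\nu'}).
\]
Put $w=e^{-V}$. Suppose that~\eqref{e:aux} is confined on $[0,t^*]$, that $\bL\ge\lambda_0$ and $f_t=\E[X_tw(X_t)]/\E\,w(X_t)$ there, and that
\[
\E|X_0|^2\le e^{aN},\qquad\rho_0(B_{\theta/2})\ge e^{-aN}.
\]
Then $|f_t|\le\eps$ for all $t\in[0,t^*]$. The constants $a$ and $N_0$ do not depend on~$t^*$.
\end{proposition}

We first fix some constants. We may assume $\omega(r)\ge r^\nu$. Choose $r_0>0$, and then $\theta>0$, so small that
\begin{equation}\label{e:radii}
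C_\nu(2\omega(8r_1))^{1/\nu}\le\eps,\quad\text{where }r_1\coloneqq2\,\omega(2r_0)^{1/\nu},\qquad C_\nu(2\omega(\theta))^{1/\nu}\le r_0/2 .
\end{equation}
Then $\theta<r_0/2$ and $4r_0\le r_1\le\eps/8$. With $a_0=\omega(\theta)/3$ and $N$ large, Lemma~\ref{l:laplace} gives
\begin{equation}\label{e:two}
\rho_t(B_\theta)\ge e^{-2a_0N}\ \Rightarrow\ |f_t|\le r_0/2,\qquad\quad
\rho_t(B_{8r_1})\ge e^{-2a_0N}\ \Rightarrow\ |f_t|\le\eps .
\end{equation}
By Lemma~\ref{l:transport} there is $c_0>0$ such that, with $\ell=c_0N$ and $N$ large,
\begin{equation}\label{e:persist}
\rho_t(B_r)\ge e^{-a_0N}\rho_s(B_{r/2})\qquad\text{for $0\le t-s\le3\ell$ and $r\in\{\theta,8r_1\}$.}
\end{equation}
Choose $L$ so large that Lemma~\ref{l:tail} holds and
\begin{equation}\label{e:L}
(1+|y|)\,w(x+y)\le w(x)\qquad\text{for $|x|\le1$, $|y|\ge L-1$, $N\ge1$.}
\end{equation}

In this subsection, constants $c,C$ depend only on $d,\varsigma,\nu,\nu',\omega,\eps,\lambda_0$. They never depend on $a$, $N$, or~$t^*$. A quantity is \emph{negligible} if it is at most $e^{-cN}$ for such a constant~$c>0$. We write
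\[
\delta=e^{-aN}.
\]
Only finitely many negligible bounds occur. We choose $a\le a_0$ after all of them, so small that each is below any required fixed power of~$\delta$. The threshold $N_0$ is chosen last. For small $a$, Lemma~\ref{l:moments} gives
\begin{equation}\label{e:qbound}
\E|X_t|^q\le C,\qquad U_t\le C,\qquad \E\,w(X_t)\ge e^{-CN}\qquad\text{for $t\in[\ell/4,t^*]$.}
\end{equation}

The first lemma turns an integral bound on $D$ into a pointwise one. The constant $K$ is that of Proposition~\ref{p:edge}.

\begin{lemma}\label{l:pointwise}
For every $c>0$ there is $c'>0$ such that, if $[t-cN,t]\subset[\ell/4,t^*]$ and $\int_{t-cN}^te^{-2K(t-s)}|D_s|^2\,\de s\le e^{-cN}$, then
\[
\max_{[t-c'N,t]}|D|+\E|Y_t|^q\le e^{-c'N}.
\]
\end{lemma}

\begin{proof}
Let $\tau=e^{-cN/4}$, let $\ell/4\le s\le s'\le\min\{s+\tau,t^*\}$, and put $W=\E\,w(X_s)$. The standard moment bounds for SDEs with linear growth show that the event
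\[
\{|X_{s'}-X_s|>\tau^{1/4}(1+|X_s|)\}
\]
has probability at most $C_j\tau^j$ for every~$j$. By~\eqref{e:qbound}, this is at most $e^{-N}W$ for a suitable fixed~$j$.

The function $g(x)=(1,x)\,w(x)$ is bounded, and there is a constant $L'$ such that $|g(x)|\le e^{-N}W$ for $|x|\ge L'/2$. Outside the event above, $|g(X_{s'})-g(X_s)|$ is at most $2e^{-N}W$ if $|X_s|\ge L'$, and at most $C\tau^{1/4}\delta^{-1}w(X_s)$ otherwise. Taking expectations and recalling that $|f|\le1$ and $|m'|\le2$, we obtain
\[
|D_{s'}-D_s|\le C(\tau^{1/4}\delta^{-1}+e^{-N}),
\]
which is negligible.

On $I=[t-cN/(4K),t]$ we have $\int_I|D|^2\le\tau^2$. So each subinterval of length $\tau$ contains a time at which $|D|^2\le\tau$. Thus $D$ is negligible on $I$, and Lemma~\ref{l:moments} applied to $Y$ concludes the proof.
\end{proof}

The second lemma says that a population almost at rest cannot drift away from the origin, however long we wait.

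\begin{lemma}\label{l:slow}
Let $\eta=e^{-cN}$, and suppose that $|m|\ge r_0$ and $|D|+\E|Y|^q\le\eta$ on $[t_1,t_2]\subset[0,t^*]$.
\begin{itemize}
\item[$(a)$] If $d\ge2$ and $U\le\eta$ on $[t_1,t_2]$, then $|m_{t_2}|-|m_{t_1}|\le C\eta/\delta$.
\item[$(b)$] Let $d=1$, and let $x_0>r_0$ satisfy $V\ge V(x_0)$ on $[x_0,\infty)$. If $|m-x_0|\le\delta$ on $[t_1,t_2]$, then
\[
m_{t_2}-m_{t_1}\le C\delta^{-1}\Big(\E|Y_{t_1}|^q+\max_{[t_2-C,t_2]\cap[t_1,t_2]}|D|\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\eta\le\delta^3$ and, if $q>1$, also $\eta^{q-1}\le\delta^5$.

\emph{Step 1: decomposition of the force.} Let $\widehat w=w(X)/w(m)$ and $\widehat W=\E\,\widehat w$, so that $\widehat WD=\E[\widehat wY]$. Set
\[
J=\E\big[\widehat w|Y|;\,2\delta<|Y|\le L\big],\qquad
Q=\begin{cases}\E|Y|^q&\text{if }q>1,\\ \E[|Y|^2\zeta]+U&\text{if }q<1.\end{cases}
\]
Then $Q\le C\eta$. On $\{|Y|\le3\delta\}$ we have $c\le\widehat w\le C$ and $|\widehat w-1|\le C|Y|/\delta$. Since $\PP(|Y|\le\delta)\ge1/2$, these bounds and~\eqref{e:L} give $c\le\widehat W\le C+J/\delta$. We claim that
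\begin{equation}\label{e:decomp}
\big|\widehat WD-\E[\widehat wY;\,2\delta<|Y|\le L]\big|\le CQ/\delta .
\end{equation}
Indeed, the difference equals
\[
\E[(\widehat w-1)Y;|Y|\le2\delta]+\E[\widehat wY;|Y|>L]+\E[Y;|Y|\le2\delta].
\]
The first two terms are at most $CQ/\delta$ in norm, the second by~\eqref{e:L}. The third equals $-\E[Y;|Y|>2\delta]$, which settles the case $q>1$. It also equals $\E[Y\zeta]-\E[Y\zeta;|Y|>2\delta]$, which settles the case $q<1$. The same proof gives~\eqref{e:decomp} with $3\delta$ and $L-1$ in place of $2\delta$ and~$L$.

Split $J=G+h$, where $G$ is the contribution of the event $\{|X|\le r_0/2\}$ if $d\ge2$, and of $\{Y<0\}$ if $d=1$. On this event $Y\cdot m/|m|\le-|Y|/3$. Hence
\begin{equation}\label{e:radial}
\widehat W\,D\cdot\frac{m}{|m|}\le-\frac G3+h+\frac{CQ}{\delta},\qquad|D|\le C\Big(J+\frac Q\delta\Big).
\end{equation}
Since $\widehat W|D|\le\eta(C+J/\delta)$, the first inequality implies
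\begin{equation}\label{e:Gh}
G\le C(h+\eta/\delta).
\end{equation}

\emph{Step 2: the outward force.} We find $t_3\in[t_2-CN,t_2]$ such that, with $\Gamma=\int_{t_1}^{t_3}G$,
\begin{equation}\label{e:h}
h\le C\eta/\delta\ \text{ on }[t_1,t_3],\qquad
\int_{t_1}^{t_3}h\le\begin{cases}\delta\Gamma+C\eta/\delta&\text{if }d\ge2,\\ C\delta^{-1}\int_{t_1}^{t_3}Q&\text{if }d=1.\end{cases}
\end{equation}
If $d=1$, we take $t_3=t_2$. On $\{Y>2\delta\}$ we have $X\ge x_0$, and so $\widehat w\le C$. Therefore $h\le CQ/\delta$, and~\eqref{e:h} follows.

Let $d\ge2$, and put $H=\E[(|Y|^2-\delta^2)_+^k\zeta]$. On $\{|Y|\ge\delta\}$ the drift of $Y$ has norm at most $2|Y|$, and $|v|\ge|Y|/2$. The generator applied to $(|y|^2-\delta^2)_+^k$ is thus at least
\[
k\big(\varsigma^2(k-1)/2-4\big)|y|^2(|y|^2-\delta^2)_+^{k-1}.
\]
For a large $k=k(\varsigma)$ we get $H'\ge2H-C\alpha$. Outside $B_{r_0/2}$ the weight $w$ is at most $w_1=e^{-N(r_0/2)^\nu}$. Hence
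\[
h\le\Theta\coloneqq L\delta^{-2k}w_1H/w(m)\le e^{C_1N}.
\]
For $t\in[t_1,t_2-1]$, Corollary~\ref{c:feed}$(a)$ gives
\[
\alpha_t\le C\rho_{t+1}(B_\theta)\le Ce^{N\omega(\theta)}w(m_{t+1})\,G_{t+1}.
\]
Now $e^{N\omega(\theta)}w_1$ is negligible by~\eqref{e:radii}. Also $w(m)\le w_1$ and $|(\log w(m))'|\le C\eta/\delta\le1$. We obtain
\begin{equation}\label{e:Theta}
\Theta'_t\ge\Theta_t-\delta G_{t+1},\qquad\alpha_t\le\delta^2G_{t+1}\qquad\text{for $t\in[t_1,t_2-1]$.}
\end{equation}

Let $\psi_t=\eta/\delta+e^{C_1N-(t_2-t)/2}$ and $Z=\max_{[t_1,t_2]}\Theta/\psi$. For $t\ge t_2-1$ we have $\Theta_t\le2\psi_t$. For smaller $t$, by~\eqref{e:Theta} and~\eqref{e:Gh},
\[
\Theta_t\le e^{-(t_2-1-t)}\Theta_{t_2-1}+\delta\int_t^{t_2-1}e^{-(s-t)}G_{s+1}\,\de s\le\big(2+C\delta(Z+1)\big)\psi_t .
\]
Thus $Z\le3$. For $t_3=t_2-C_2N$ with $C_2$ large, it follows that $\Theta+G\le C\eta/\delta$ on $[t_1,t_3+1]$. If $t_3\le t_1$, then $(a)$ is immediate from $|m'|\le\eta$. Otherwise, integrating~\eqref{e:Theta} gives~\eqref{e:h}, and also
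\begin{equation}\label{e:alpha}
\int_{t_1}^{t_3}\alpha\le\delta^2\Gamma+C\eta .
\end{equation}

\emph{Step 3: the local force.} All integrals without limits are now over $[t_1,t_3]$. Let $E$ denote $\eta$ if $d\ge2$, and the expression in parentheses in $(b)$ if $d=1$. By~\eqref{e:h},
\begin{equation}\label{e:J}
\int J\le2\Gamma+C\delta^{-1}\Big(E+\int Q\Big).
\end{equation}
We claim that
\begin{equation}\label{e:Q}
\int Q\le C\delta^2\Gamma+CE .
\end{equation}

Suppose first that $q<1$. In this case the variance is unstable. Indeed, $Q_2=\E[|Y|^2\zeta]$ satisfies
\[
Q_2'\ge(\varsigma^2d-2)Q_2-C|D|\,\E[|Y|\zeta]-C\alpha\ge cQ_2-C\eta|D|-C\alpha .
\]
We integrate this inequality and that of Lemma~\ref{l:tail}, and find
\[
\int Q\le C\eta+C\eta\int|D|+C\int\alpha .
\]
Then~\eqref{e:Q} follows from~\eqref{e:radial}, \eqref{e:alpha}, \eqref{e:J}, and $\eta\le\delta^3$.

Suppose now that $q>1$. Divide $[t_1,t_3]$ into consecutive intervals $I_j$ of length $T_0\ge1$, the last possibly shorter. The constant $T_0$ is chosen so that the factor $Ce^{-\gamma_qT_0/2}$ in Lemma~\ref{l:moments} is at most $1/2$. Let $Q^j$ and $D^j$ be the maxima of $Q$ and $|D|$ on~$I_j$. That lemma yields
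\begin{equation}\label{e:sumQ}
\sum_jQ^j\le CQ_{t_1}+C\sum_j(D^j)^q\le CE+C\delta^5\sum_jD^j .
\end{equation}
To estimate $D^j$, let $\widetilde J=\E[\widehat w|Y|;\,3\delta<|Y|\le L-1]$. By the variant of~\eqref{e:decomp}, $|D|\le C(\widetilde J+Q/\delta)$. Let $t\le t'\le\min\{t+c\delta^2,t_3\}$ with $c$ small. Conditionally on the past up to time $t$, on $\{|Y_t|\le L\}$, we have $|Y_{t'}-Y_t|\le\delta$ with probability at least $1/2$. If this happens and $|Y_t|>3\delta$, then $\widehat w|Y|$ changes by a bounded factor. Hence $\widetilde J_t\le CJ_{t'}$. Averaging over $t'$, for all but the last two intervals we get
\[
D^j\le C\delta^{-2}\int_{I_j\cup I_{j+1}}J+C\delta^{-1}Q^j .
\]
For the last two intervals, $D^j\le E$. Inserting these bounds and~\eqref{e:J} in~\eqref{e:sumQ} gives
\[
\sum_jQ^j\le CE+C\delta^3\Gamma+C\delta^2\sum_jQ^j ,
\]
which proves~\eqref{e:Q}.

\emph{Step 4: conclusion.} By~\eqref{e:Gh} and~\eqref{e:h}, we have $c\le\widehat W\le C$ on $[t_1,t_3]$. Since $m'=\bL D$ and $\bL\ge\lambda_0$, inequality~\eqref{e:radial} gives $|m|'\le-cG+C(h+Q/\delta)$ there. By~\eqref{e:h} and~\eqref{e:Q},
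\[
|m_{t_3}|-|m_{t_1}|\le-c\Gamma+C\delta\Gamma+CE/\delta\le CE/\delta .
\]
If $d\ge2$, the interval $[t_3,t_2]$ adds at most $C_2N\eta\le\eta/\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:trap}]
It is enough to bound $|f_{t^*}|$. Let $s_0$ be the supremum of the times $t\in[0,t^*]$ with $\rho_t(B_{\theta/2})\ge e^{-a_0N}$; the time $t=0$ is one of them. By~\eqref{e:persist} and~\eqref{e:two}, $|f|\le r_0/2$ on $[s_0,s_0+2\ell]\cap[0,t^*]$. We may therefore assume $t^*>s_0+2\ell$. By~\eqref{e:mean} and the definition of $s_0$,
\begin{equation}\label{e:cold}
|m_{s_0+\ell}|<r_0,\qquad\rho_t(B_{\theta/2})<e^{-a_0N}\quad\text{for $t\in(s_0,t^*]$.}
\end{equation}
Put $\bar t=t^*-\ell$. By~\eqref{e:persist} and~\eqref{e:two} again, it suffices to prove that
\begin{equation}\label{e:goal}
\rho_{\bar t}(B_{4r_1})\ge1/2 .
\end{equation}

\noindent{\bf The case $d\ge2$.} By Corollary~\ref{c:feed}$(a)$ and~\eqref{e:cold}, $\alpha$ is negligible on $[s_0,t^*-1]$. By Lemma~\ref{l:tail} and~\eqref{e:qbound}, $\alpha+U$ is negligible on $I=[s_0+\ell/2,t^*-1]$. We apply Proposition~\ref{p:edge} on $I$, with a fixed $\beta$ and a negligible $\eta$, to the $2d$ signed coordinate directions. When we add the resulting inequalities, the terms $m\cdot u$ cancel. So the sum $F$ of the $2d$ functions is bounded and satisfies $\beta F'\ge cF-C\eta$. Integrating backwards in time,
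\[
F_t\le C\eta+Ce^{-c(t^*-1-t)},
\]
which is negligible for $t\le\bar t$. By~\eqref{e:edge} and Lemma~\ref{l:pointwise}, $|D|+\E|Y|^q$ is negligible on $[s_0+\ell,\bar t\,]$.

If $|m_{\bar t}|>r_0$, we apply Lemma~\ref{l:slow}$(a)$ starting from the last time at which $|m|=r_0$. In any case $|m_{\bar t}|\le2r_0$. Since $\E|Y_{\bar t}|^q$ is negligible, \eqref{e:goal} follows.

\medskip
\noindent{\bf The case $d=1$.} We first show that $|m_{\bar t}|\le r_1$. By reflection, it is enough to exclude $m_{\bar t}>r_1$. Assume this inequality. Let $t_2$ be the first time after $s_0+\ell$ at which $m=r_1$, and $t_1$ the last time before $t_2$ at which $m=r_0$. Let $t_*$ be the first time after $t_1$ at which $m=r_1-r_0$.

Let $T$ be a large constant and $s\in[t_1,t_*]$. On $[s,\min\{s+T,t_2\}]$ we have $m\ge r_0$ and $m'\le2$, and also $m'\le-\lambda_0r_0$ whenever $f<0$. Let $g$ be the measure of the set of times in this interval at which $f\ge0$. If $t_2\le s+T$, then $2g\ge r_0$. Otherwise $-1\le2g-\lambda_0r_0(T-g)$, and again $2g\ge r_0$ for large~$T$. Corollary~\ref{c:feed}$(b)$ and~\eqref{e:cold} now give
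\[
\alpha_s\le Ce^{-a_0N}\ \text{ for }s\in[t_1,t_*],\qquad\alpha_s\le Ce^{C(t_1-s)}e^{-a_0N}\ \text{ for }s\le t_1 .
\]
By Lemma~\ref{l:tail} and~\eqref{e:qbound}, $\alpha+U$ is negligible on $I=[t_1-cN,t_*]$ for a small $c>0$. We apply Proposition~\ref{p:edge} on $I$ with $u=-1$, a negligible $\eta$, and $\beta$ so small that $\beta C_0\le r_0/2$. The function $\Phi=m-\beta F$ satisfies
\[
\Phi'\le-cF+C\eta,\qquad\Phi_{t_1}\le r_0,\qquad\Phi_{t_*}\ge r_1-3r_0/2 .
\]
Let $x_0$ minimize $V$ on $[2r_0,\infty)$. Since $Nx_0^\nu\le V(2r_0)\le N\omega(2r_0)$, we have $2r_0\le x_0\le r_1/2$. Hence $\Phi$ crosses the interval $[x_0-\delta/2,x_0]$ upwards during $[t_1,t_*]$. We show that this is impossible.

Call $t\in[t_1,t_*]$ \emph{calm} if $F_t\le C_3\eta$, where $C_3$ is so large that $\Phi'\le-cF/2$ at almost all other times. By~\eqref{e:edge} and Lemma~\ref{l:pointwise}, there is $c_*>0$ such that $C_3\eta\le e^{-c_*N}$ and
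\[
\max_{[t-c_*N,t]}|D|+\E|Y_t|^q\le e^{-c_*N}\qquad\text{at every calm time $t$.}
\]
Put $\eta_1=e^{-c_*N/4}$. A second application of Lemma~\ref{l:pointwise} shows that $|D|+\E|Y|^q$ is negligible at all times in $[t_1,t_*]$ at which $F\le\eta_1$. Suppose that $s\le t$ are calm, and that $F\le\eta_1$ and $|m-x_0|\le\delta$ on $[s,t]$. Then Lemma~\ref{l:slow}$(b)$ yields
\begin{equation}\label{e:calm}
\Phi_t-\Phi_s\le C\delta^{-1}e^{-c_*N}+\beta C_3\eta\le\eta_1^2 .
\end{equation}

Let $s_2$ be the first time after $t_1$ with $\Phi=x_0$, and $s_1$ the last time before $s_2$ with $\Phi=x_0-\delta/2$. Both are calm, because $\Phi$ is strictly decreasing near any other time. Consider those components of the set of non-calm times in $(s_1,s_2)$ on which $F$ exceeds $\eta_1$ somewhere. By uniform continuity there are finitely many, say~$j$. On each of them, $F'\ge-C_0F$ implies
\[
\int F\ge\frac{\eta_1-C_3\eta}{C_0}\ge\frac{\eta_1}{2C_0},
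\]
so $\Phi$ decreases by at least $c\eta_1$. The remaining $j+1$ closed intervals have calm endpoints. On them $F\le\eta_1$, and hence $|m-x_0|\le\delta$. Thus~\eqref{e:calm} applies to each, and
\[
\delta/2=\Phi_{s_2}-\Phi_{s_1}\le(j+1)\eta_1^2-jc\eta_1\le\eta_1^2 .
\]
This is a contradiction, because $\eta_1$ is negligible. Therefore $|m_{\bar t}|\le r_1$.

Since $q>1$, by~\eqref{e:qbound} there is a constant $L'\ge4$ with $\E[|X_{\bar t}|;|X_{\bar t}|>L']\le r_1/4$. By Corollary~\ref{c:feed}$(c)$ and~\eqref{e:cold}, one of $\rho_{\bar t}([-L',0])$ and $\rho_{\bar t}([0,L'])$ is negligible. Consequently
\[
\E|X_{\bar t}|=|m_{\bar t}|+2\min\{\E(X_{\bar t})_+,\E(X_{\bar t})_-\}\le2r_1 ,
\]
and Markov's inequality gives~\eqref{e:goal}.
\end{proof}

\subsection{Concentration for all times}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Applying Proposition~\ref{p:trap} \emph{at scale $R$} means applying it to $X^n/R$, with a shifted origin of time, and with
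\[
V(x)=n\cE(Rx),\qquad N=c_2nR^\nu .
\]
For bounded $R$ we have $|\nabla V|\le Cn(1+|x|^{\nu'})$. For all $R\ge1$ we can use the same function
\[
\omega(r)=\sup_{R\ge1}\ \frac{1}{c_2R^\nu}\max_{|x|\le Rr}\cE(x).
\]
It is finite by~\eqref{e:E}. Treating the cases $R\le r^{-1/2}$ and $R>r^{-1/2}$ separately shows that $\omega(0^+)=0$.

\emph{Step 1: a bound for all times.} Let $\theta=\theta(\nu,\omega,1/4)$. By~\eqref{e:crude} there is $R_0\ge1$ such that, for every $n$, we have $|m|,|f|\le R_0/2$ on $[0,1]$ and $\rho^n_1(B_{\theta R_0/2})\ge1/2$. Let $\lambda_0$ be given by Lemma~\ref{l:info} for $R_0$.

Suppose that $|f|$ reaches $R_0$ for the first time at $t^*$. By~\eqref{e:mean}, $|m|\le R_0$ on $[0,t^*]$, and so $\bL\ge\lambda_0$ on $[1,t^*]$. For large $n$, Proposition~\ref{p:trap} at scale $R_0$, started at time $1$, gives $|f_{t^*}|\le R_0/4$. This is a contradiction. Hence, for large $n$,
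\begin{equation}\label{e:apriori}
|m_t|,|f_t|\le R_0\ \text{ and }\ \E|X^n_t|^p\le C\quad\text{for $t\ge0$,}\qquad\bL_t\ge\lambda_0\quad\text{for $t\ge1$.}
\end{equation}

\emph{Step 2: proof of $(i)$.} Let $\eps\in(0,1)$ and $\theta=\theta(\nu,\omega,\eps)$. There is a time $t_\eps\ge1$ at which $\rho^n_{t_\eps}(B_{\theta R_0/2})$ is bounded below, uniformly for large~$n$. Under~\eqref{e:H0} this follows from~\eqref{e:mass}. In the remaining case, $d=1$ and there are points $z_-<0<z_+$ in $\supp\rho_0$. We use Lemma~\ref{l:transport} on $[0,1]$, with small balls at rest at $z_\pm$, and then Corollary~\ref{c:feed}$(c)$.

The second moment at time $t_\eps$ is bounded by~\eqref{e:crude}. So Proposition~\ref{p:trap} gives $|f_t|\le\eps R_0$ for all $t\ge t_\eps$ and all large~$n$. By~\eqref{e:mean} and~\eqref{e:apriori}, we have $|m_t|\le2\eps R_0$ from a later time on, which is independent of~$n$. By Lemma~\ref{l:moments}, $\E|X^n_t|^p\le C\eps^p$ from a still later such time on. Since $C$ does not depend on $\eps$, this proves~$(i)$.

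\emph{Step 3: proof of $(ii)$.} Now $\cE(x)\le C|x|^\nu$ on $\R^d$. We may therefore use $\omega(r)=Cr^\nu/c_2$ at all scales $R>0$. Let $\theta$ and $a$ correspond to this $\omega$, to $\eps=1/4$, and to~$\lambda_0$.

There are $R\le R_0$, $L\ge4$, and $t_0\ge1$ such that, for large $n$, we have $|m|,|f|\le R$ on $[t_0,\infty)$, and each connected component of $\{2R\le|x|\le LR\}$ has $\rho^n_{t_0}$-mass at least $c>0$. For $d\ge2$, take $R=R_0$ and $t_0=1$, and use Lemma~\ref{l:start}. For $d=1$, take $R=\min\{R_0,|z_-|/3,z_+/3\}$ and $t_0$ from Step~2, and apply Lemma~\ref{l:transport} at scale $R_0$ to the balls $B_R(z_\pm)$ at rest.

Let $T_1$ be the waiting time in Corollary~\ref{c:feed}$(a)$ or $(c)$ for the ball $B_{\theta/2}$. Set
\[
T=T_1+\lambda_0^{-1}\log4,\qquad R_j=2^{-j}R,\qquad t_j=t_0+jT\qquad(j\ge1).
\]
For the rest of the proof the index $j=0$ refers to the radius $R$ and the time $t_0$. Let $\mu_j$ be the smallest $\rho^n_{t_j}$-mass of a component of $\{2R_j\le|x|\le LR_j\}$. We prove by induction that
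\begin{equation}\label{e:induction}
|m|,|f|\le R_j\ \text{ on }[t_j,\infty),\qquad\mu_j\ge\bar c^{\,j+1},
\end{equation}
as long as $R_j\ge(K_1\log n/n)^{1/\nu}$. The constants $\bar c\in(0,1)$ and $K_1\ge1$ are independent of~$n$. The case $j=0$ has just been checked.

Assume~\eqref{e:induction} for some such $j$, and rescale by~$R_j$. We apply Lemma~\ref{l:transport} with $r=1/4$, moving the centers radially to $\{|x|=3/2\}$. This gives $\mu_{j+1}\ge\bar c\,\mu_j$. By Corollary~\ref{c:feed},
\[
\rho^n_{t_j+T_1}(B_{\theta R_j/2})\ge c\,\bar c^{\,j+1}.
\]
Since $R_j\ge n^{-1/\nu}$, we have $j\le C\log n$. Hence, by~\eqref{e:crude}, the reciprocal of this mass, the moment $\E|X^n_{t_j+T_1}/R_j|^2$, and the constant in the bound on $\nabla V$ are all at most $n^{C_4}$. Here $C_4$ does not depend on~$K_1$. On the other hand, $e^{aN}\ge n^{ac_2K_1}$. We fix $K_1\ge C_4/(ac_2)$.

For large $n$, Proposition~\ref{p:trap} then applies at scale $R_j$ and gives $|f|\le R_j/4$ on $[t_j+T_1,\infty)$. By~\eqref{e:mean}, $|m|\le R_j/2$ on $[t_{j+1},\infty)$. This completes the induction.

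From~\eqref{e:apriori} and~\eqref{e:induction} we deduce
\[
|m_t|+|f_t|\le C\Big(2^{-t/T}+\Big(\frac{\log n}{n}\Big)^{1/\nu}\Big)\qquad\text{for all $t\ge0$.}
\]
Lemma~\ref{l:moments} on $[t/2,t]$, together with~\eqref{e:apriori}, yields~$(ii)$.
\end{proof}

\begin{remark}
Apart from well-posedness, the equation for $\Lambda$ enters the proof only through Lemma~\ref{l:info}. Theorem~\ref{t:main} therefore holds for any square-integrable solutions of the first equation in~\eqref{e:system} in which $\Lambda$ is progressively measurable, takes values in $[0,1]$, and satisfies $\E\Lambda_t\ge\lambda_0>0$ for all $t\ge1$ and all~$n$. This allows rates of information subject to noise or jumps, an extension suggested in the outlook of~\cite{ABMS}.
\end{remark}

\end{document}
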